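# Improving on Rolling Horizon Procedures in Nonhomogeneous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonhomogeneous Markov Decision Process with costs in $[0,1]$ and Doeblin coefficient at most $\beta$, the rolling horizon procedure with horizon $T$ has average cost error at most $\beta^T$. We ask whether another procedure can do better with the same $T$ periods of data. Suppose there are $n\ge4$ states and $\tau=(1-\beta)T\ge4$. Every procedure that solves truncated problems on a schedule fixed in advance has worst case error at least $\beta^T/50$. We give a randomized procedure with error $O(\beta^Tn\ln\tau/\tau)$, and show that every procedure has worst case error $\Omega(\beta^T(n/\tau)\ln(1+\tau/n))$, both with absolute constants. For fixed $n$ and $\beta$, the least achievable error is therefore of order $\beta^T\ln T/T$, and a deterministic procedure attains this order. The gain depends on Doeblin's coefficient. If only Dobrushin's coefficient is bounded by $\beta\le1/10$, five states force an error of at least a constant times $\beta^T/\sqrt T$.

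---

A planner whose forecasts extend $T$ periods usually solves the $T$ period problem, implements its first policy, and rolls forward. Alden and Smith [1987] showed that the average cost error of this procedure is at most $\beta^T$, where $\beta$ is a Doeblin coefficient of ergodicity. They also compared their discounted bound with that of Bean, Birge and Smith [1987] for a full roll, in which all $T$ policies are implemented before replanning. The first bound is an annuity paid every period, and the second is an annuity paid once in $T$ periods. A full roll, however, makes some decisions with almost no lookahead. This suggests a question. *Can a procedure keep the factor $\beta^T$ and yet pay it only a few times in every $T$ periods?*

Geometric error bounds have also been obtained by Hernández-Lerma and Lasserre [1990] for homogeneous problems and by Zhang, Nakahira and Qu [2025] for nonhomogeneous problems under a multistep mixing condition. White [1996] compares the two kinds of roll under discounting. These papers bound the error of particular procedures, and we know of no earlier guarantee of smaller order than $\beta^T$ for the present model. In linear quadratic control with independent noise, rolling is in fact optimal (Yu et al. [2020]). Merlis [2026] shows that it can be poor in a different model, where the planner previews realized transitions. His examples have a number of states exponential in the lookahead.

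In this paper, we show that the answer is yes when the number of states $n$ is small relative to $\tau=(1-\beta)T$. Let $\mathcal E$ be the least worst case average cost error achievable with $T$ period forecasts, allowing randomization. For costs in $[0,1]$, $n\ge4$ and $\tau\ge4$, we prove

$$\frac1{200}\,\frac n\tau\ln\Big(1+\frac\tau n\Big)\,\beta^T\;\le\;\mathcal E\;\le\;\min\Big\{1,\;150\,\frac{n\ln\tau}{\tau}\Big\}\,\beta^T .$$

Informally, a decision can go wrong only if it is nearly tied, and the tie must be present in the data before the news that breaks it arrives. All decisions in a block of about $T$ periods depend on later data through the same $n$ numbers, so the news cannot surprise the planner at many of them.

Section 1 formulates the problem. Section 2 gives the improved procedure, which also yields a discounted bound. Section 3 shows that no fixed roll schedule improves on the order $\beta^T$, and proves the lower bound on $\mathcal E$. Section 4 shows that the upper bound fails under Dobrushin's coefficient, although the rolling horizon bound survives.

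Several devices come from other fields. Keeping a random hypothesis until it is refuted is a randomized form of the halving algorithm (Littlestone [1988], Maass [1991]). The tree in Section 3 adapts the threshold construction of transductive online learning (Ben-David, Kushilevitz and Mansour [1997], Hanneke, Moran and Shafer [2023]). Section 4 uses bit extraction (Bartlett, Maiorov and Meir [1998]) and checkpointing (Griewank [1992]).

## 1 Planning Procedures and Their Error

### 1.1 The Markov Decision Process

The states are $1,\dots,n$. In period $t=1,2,\dots$, state $i$ has a finite set of decisions. Decision $a$ costs $C_i^t(a)\in[0,1]$, and the next state has the distribution given by the row vector $P_i^t(a)$. A *policy* $x^t$ selects a decision for each state, and has cost vector $C^t(x^t)$ and transition matrix $P^t(x^t)$. The initial state is given, and $I_t$ is the state in period $t$. We write $\mathbf 1$ for the column vector of ones.

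Fix $0<\beta<1$. Except in Lemma 1.2 and Section 4, we assume the *Doeblin condition*

$$\sum_j\min_{i,a}P_{ij}^t(a)\ge1-\beta\qquad\text{for all }t.\tag{D}$$

Normalizing these minima gives a probability vector $L^t$ such that

$$P_i^t(a)=\beta\tilde P_i^t(a)+(1-\beta)L^t,\tag{1}$$

where each $\tilde P_i^t(a)$ is a probability vector. Thus, with probability $1-\beta$, the system *resets* to $L^t$ whatever the decision. This is the decomposition in Lemma 2.1 of Alden and Smith [1987]. It requires the minimum over decisions to be inside the sum, as in (D).

Condition (D) implies the *Dobrushin condition*

$$\tfrac12\|P_i^t(a)-P_{i'}^t(a')\|_1\le\beta\qquad\text{for all }t,i,a,i',a'.\tag{D$'$}$$

### 1.2 The Error of a Procedure

A *$T$ period procedure* chooses its decision in period $t$ from the data of periods $1,\dots,t+T-1$, the states visited so far, and private random numbers. It may depend on $n$, $\beta$ and $T$. The problem is fixed before the random numbers are drawn.

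Let $C_N$ be the expected cost of the procedure over the first $N$ periods, and let $C_N^*$ be the minimum expected cost over those periods. The *error* of the procedure is

$$\limsup_{N\to\infty}\,(C_N-C_N^*)/N .$$

We define $\mathcal E$ as the infimum over procedures of the supremum of the error over $n$ state problems satisfying (D).

The next two lemmas are standard.

**Lemma 1.1** *Suppose a bounded sequence of vectors $h_t$ and scalars $\gamma_t$ satisfy*

$$h_t(i)+\gamma_t=\min_a\{C_i^t(a)+P_i^t(a)h_{t+1}\}.$$

*Define the gaps $g_t(i,a)=C_i^t(a)+P_i^t(a)h_{t+1}-h_t(i)-\gamma_t\ge0$. Then a procedure making decisions $a_t$ has error $\limsup_N\frac1N\sum_{t\le N}E\,g_t(I_t,a_t)$.*

**Proof:** See Appendix. ∎

**Lemma 1.2** *Under (D′), the rolling horizon procedure with horizon $T$ has error at most $\beta^T$.*

**Proof:** See Appendix. ∎

Under (D), put $H=1/(1-\beta)$ and

$$(\Phi_ty)(i)=\min_a\{C_i^t(a)+\beta\tilde P_i^t(a)y\}.$$

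The map $\Phi_t$ is monotone, sends $[0,H]^n$ into itself, and satisfies $\Phi_t(y+c\mathbf 1)=\Phi_ty+\beta c\mathbf 1$. Hence $h_t=\lim_{u\to\infty}\Phi_t\cdots\Phi_u0$ exists, lies in $[0,H]^n$, and satisfies $h_t=\Phi_th_{t+1}$. Lemma 1.1 applies with $\gamma_t=(1-\beta)L^th_{t+1}$ and

$$g_t(i,a)=C_i^t(a)+\beta\tilde P_i^t(a)h_{t+1}-h_t(i).$$

Throughout Sections 2 and 3 we assume $\tau=T/H\ge4$ and set

$$\ell=\lfloor H\rfloor,\qquad\rho=\beta^\ell,\qquad m=\lfloor(T-1)/\ell\rfloor .$$

Since $1-1/\ell\le\beta<\ell/(\ell+1)$ and $H/2<\ell\le H\le T/4$, we have

$$\rho\le\tfrac12,\qquad\beta^{\ell-1}\ge1/e,\qquad\tfrac34T\le m\ell\le T-1,\qquad\tfrac34\tau\le m\le2\tau.\tag{2}$$

## 2 An Improved Procedure Exploiting a Small State Space

### 2.1 Plans and Their Signatures

Divide time into *blocks* of $m\ell$ periods, and each block into $m$ *stages* of $\ell$ periods. Fix a block. Its stages begin in periods $t_1<\dots<t_m$, and the next block begins in period $s=t_{m+1}=t_1+m\ell$. All data of the block are known in period $t_1$. What is missing is the salvage vector $\theta^*=h_s$.

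In period $t_k$ the planner can compute the box

$$B_k=\{\theta:\ \Phi_s\cdots\Phi_{t_k+T-1}0\le\theta\le\Phi_s\cdots\Phi_{t_k+T-1}(H\mathbf 1)\}.$$

Its side is $r_k=H\beta^{t_k+T-s}$. The properties of $\Phi_t$ give

$$B_1\supseteq B_2\supseteq\dots\supseteq B_m\ni\theta^*,\qquad\beta^{s-t_k}r_{k'}=H\beta^T\rho^{k'-k}.\tag{3}$$

A *plan* $x=(x^{t_1},\dots,x^{s-1})$ is a sequence of policies for the whole block. Given a salvage vector $\theta$, define

$$V_s(x,\theta)=\theta,\qquad V_t(x,\theta)=C^t(x^t)+\beta\tilde P^t(x^t)V_{t+1}(x,\theta).$$

With $M_t(x)=\tilde P^t(x^t)\cdots\tilde P^{s-1}(x^{s-1})$, we have

$$V_t(x,\theta)=V_t(x,0)+\beta^{s-t}M_t(x)\theta.\tag{4}$$

Let

$$d_t(x,\theta)=V_t(x,\theta)-\Phi_t\cdots\Phi_{s-1}\theta\ge0 .$$

Call $x$ *$\theta$-optimal* if $d_t(x,\theta)=0$ for every $t$ in the block. Backward induction provides such a plan for every $\theta$.

There may be exponentially many plans that are optimal for some $\theta$. We therefore summarize each plan by $n$ numbers. Let $\omega_t$ be the row vector of ones if period $t$ begins a stage, and let $\omega_t=(1-\beta)L^{t-1}$ otherwise. The *signature* of $x$ is

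$$Q(x)=\sum_{t=t_1}^{s-1}\omega_tM_t(x).$$

It is nonnegative, and $\|Q(x)\|_1\le m(n+1)$. The next lemma shows that optimal plans with nearly equal signatures can substitute for one another in every part of the block.

**Lemma 2.1** *If $x$ is $\theta$-optimal and $x'$ is $\theta'$-optimal, then*

$$\sum_{t=t_1}^{s-1}\beta^{t-s}\omega_td_t(x,\theta')\le(Q(x)-Q(x'))(\theta'-\theta).$$

**Proof:** See Appendix. ∎

Let $\lambda_k(x,i)$ be the expected sum of the gaps during stage $k$ when the stage begins in state $i$ and plan $x$ is followed.

**Lemma 2.2** *Let $k\le k'$. Suppose $x$ is $\theta$-optimal for some $\theta\in B_k$, and $x'$ is $\theta'$-optimal for some $\theta'\in B_{k'}$. Then, for every $i$,*

$$\lambda_k(x,i)\le eH\beta^T\left(\|Q(x)-Q(x')\|_1+4\rho^{k'-k}\right).$$

**Proof:** See Appendix. ∎

So if the signature of the current plan is still plausible several stages later, the current stage has lost little.

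### 2.2 The Signature Algorithm

Partition the nonnegative orthant into half-open grid cubes of side $1/m$, called *cells*. Two points in one cell are within $\ell_1$ distance $n/m$. The number $K$ of cells that meet $\{\|Q\|_1\le m(n+1)\}$ satisfies

$$K\le\binom{m^2(n+1)+n}{n}\le(3em^2)^n.\tag{5}$$

A cell is *live* at stage $k$ if it contains the signature of a plan that is $\theta$-optimal for some $\theta\in B_k$. Choose one such plan by a fixed rule, and call it the cell's *witness* at stage $k$. Live cells and their witnesses can be determined in period $t_k$. By (3), the set of live cells decreases with $k$ and is never empty.

**Signature Algorithm**

1. At the start of a block, arrange the $K$ cells in a uniformly random order.
2. For $k=1,\dots,m$, find the first cell that is live at stage $k$, and follow its witness during stage $k$.
3. Move to the next block and go to 1.

The algorithm replans at every stage, but it holds its guess at the signature until the data refute it.

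### 2.3 An Error Bound for the Signature Algorithm

**Theorem 2.3** *Suppose (D) holds, $n\ge2$ and $\tau\ge4$. The Signature Algorithm has error at most*

$$150\,\frac{n\ln\tau}{\tau}\,\beta^T .$$

*There is also a deterministic $T$ period procedure whose error is at most $n+1$ times this bound.*

**Proof:** Fix a block, and let $x_k$ be the plan followed in stage $k$. A cell, once selected, remains selected as long as it is live. The stages therefore split into consecutive runs, one for each cell used.

Consider a run ending at stage $k'$. For each $k$ in the run, $Q(x_k)$ and $Q(x_{k'})$ lie in the same cell, so Lemma 2.2 gives

$$\max_i\lambda_k(x_k,i)\le eH\beta^T(n/m+4\rho^{k'-k}).$$

Since $\rho\le1/2$, a block with $R$ runs satisfies

$$\sum_{k=1}^m\max_i\lambda_k(x_k,i)\le eH\beta^T(n+8R).$$

The lifetime of a cell depends only on the problem. Rank the cells by decreasing lifetime, breaking ties arbitrarily. The cell of rank $j$ can be used only if it precedes the cells of ranks $1,\dots,j-1$ in the random order. This has probability $1/j$, so $ER\le1+\ln K$. By (2) and (5),

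$$n+8ER\le n+8+8n\ln(12e\tau^2)\le n(33+16\ln\tau)\le40\,n\ln\tau .$$

Consequently

$$E\sum_{k=1}^m\max_i\lambda_k(x_k,i)\le110\,nH\beta^T\ln\tau.\tag{6}$$

Given the random order, the plans do not depend on the states visited. Thus (6) bounds the expected sum of the gaps in the block. A block has at least $3T/4$ periods, and the first claim follows from Lemma 1.1.

For the deterministic procedure, let $\mu$ be the distribution of $I_{t_k}$ under the policies already implemented. For a plan $x$, let $c(x)$ be the expected cost of stage $k$ starting from $\mu$, and let $\nu(x)$ be the resulting distribution of $I_{t_{k+1}}$. Both are known in period $t_k$. The expected sum of the gaps in the stage is

$$\sum_i\mu_i\lambda_k(x,i)=c(x)+\nu(x)h_{t_{k+1}}-\mu h_{t_k}-\sum_{t=t_k}^{t_{k+1}-1}\gamma_t .$$

This is an affine function of $(c(x),\nu(x))$, and it is nonnegative for every plan.

The pairs $(c,\nu)$ lie in an affine space of dimension $n$. By Carathéodory's theorem, their average over the witnesses of the live cells is a convex combination of at most $n+1$ of them. Follow a witness that has weight at least $1/(n+1)$ in this combination. This choice requires no knowledge of $h$. By nonnegativity, its expected sum of gaps is at most $n+1$ times the average over the live cells.

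The cell selected by the Signature Algorithm at stage $k$ is uniform over the live cells. That average is therefore at most $E\max_i\lambda_k(x_k,i)$, and (6) applies again. ∎

We turn now to the discounted case, where the cost of period $t$ is weighted by $\alpha^{t-1}$ and $0<\alpha<1$.

**Corollary 2.4** *Suppose (D) holds, $n\ge2$ and $\tau'=(1-\alpha\beta)T\ge4$. There is a $T$ period procedure whose expected discounted cost exceeds the optimum by at most*

$$\frac{110\,n\ln\tau'}{1-\alpha\beta}\cdot\frac{(\alpha\beta)^T}{1-\alpha^{3T/4}} .$$

**Proof:** Use the plans that the Signature Algorithm generates for the auxiliary problem with rows $P'=\alpha\beta\tilde P+(1-\alpha\beta)L^t$ and coefficient $\alpha\beta$. Let $h_t$, $g_t$ and $\lambda_k$ refer to that problem. Then

$$C_i^t(a)=g_t(i,a)+h_t(i)-\alpha P_i^t(a)h_{t+1}+\alpha(1-\beta)L^th_{t+1}.$$

Multiplying by $\alpha^{t-1}$ and summing shows that the excess discounted cost is $\sum_t\alpha^{t-1}Eg_t(I_t,a_t)$. Since $\alpha P\le P'$ entrywise, stage $k$ contributes at most $\alpha^{t_k-1}E\max_i\lambda_k(x_k,i)$. Apply (6) with $\alpha\beta$ in place of $\beta$, and sum over blocks. ∎

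The corresponding bound of Alden and Smith is $(\alpha\beta)^T/(1-\alpha)$. In Corollary 2.4 the annuity has a larger payment, but it falls due only once per block.

## 3 Lower Bounds on the Error

### 3.1 A Family of Decision Networks

Let $n\ge4$. The states are a *hub*, a *ramp*, an *idle* state and $n-3$ *tracks*. The system starts at the hub, and every reset leads there. Time is divided into cycles of $2T$ periods, numbered $1,\dots,2T$ within each cycle. For $k=1,\dots,m$, let $t_k=1+(k-1)\ell$, and assign a track $j(k)$ to stage $k$.

In the absence of a reset, the system stays where it is, with three exceptions.

- In period $t_k$ the hub has two decisions. *Enter* leads to the ramp, and *decline* leads to the idle state.
- In period $t_k+\ell$ the ramp leads to track $j(k)$.
- In period $2T$ every state leads to the hub.

All costs equal $1/2$, with two exceptions.

- The ramp costs $1/2+o_k$ in periods $t_k+1,\dots,t_k+\ell$, where $|o_k|\le1/2$.
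- Track $j(k)$ costs $(1+b_k)/2$ in periods $t_k+T,\dots,t_k+T+\ell-1$, where $b_k\in\{-1,0,1\}$.

The numbers $o_k$ and $b_k$ may differ between cycles. Condition (D) holds. In period $t_k$ the planner has seen $b_1,\dots,b_{k-1}$, but none of $b_k,\dots,b_m$.

Let $\Delta_k$ be the gap of entering minus the gap of declining in period $t_k$. The two gaps are then $\Delta_k^+$ and $\Delta_k^-$, respectively. Put $w=(1-\rho)H\ge H/2$.

**Lemma 3.1** *(a) The event $\{I_{t_k}=\text{hub}\}$ depends only on the resets and has probability at least $1/2$.*

*(b) The difference $\Delta_k$ is the sum, over the remaining periods $u$ of the cycle, of $\beta^{u-t_k}$ times the cost difference between the two paths without resets. Explicitly,*

$$\Delta_k=w\Big(\beta o_k+\tfrac12\beta^T\sum_{k':\,j(k')=j(k)}\rho^{k'-k}b_{k'}\Big).$$

*In a problem truncated at period $f$, the two decisions differ by the same sum restricted to $u\le f$.*

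*(c) For every $k\le m$, $\ \tfrac12\beta^{T-1}\sum_{k'=1}^{k-1}\rho^{k'-k}\le\tfrac12$.*

**Proof:** See Appendix. ∎

Part (c) says that the ramp cost can offset all the track costs visible in period $t_k$.

### 3.2 Fixed Roll Schedules

A procedure has a *fixed roll schedule* if there are dates $f(t)\in\{t,\dots,t+T-1\}$, chosen in advance, such that its decision in period $t$ is optimal for the problem over periods $t,\dots,f(t)$ with zero salvage value. This includes the rolling horizon procedure, the full roll, and every intermediate roll length.

**Theorem 3.2** *If $n\ge4$ and $\tau\ge4$, every procedure with a fixed roll schedule has error at least $\beta^T/50$ on some $n$ state problem satisfying (D).*

**Proof:** Assign all stages to one track and put $b_k=1$ for all $k$. Reduce the immediate cost of entering by $\varepsilon=\min\{1/2,w\beta^T/4\}$. Measuring $f(t_k)$ from the start of the cycle, choose $o_k$ so that

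$$w\beta o_k=-\tfrac12\sum_{u=T+1}^{f(t_k)}\beta^{u-t_k}.$$

This sum covers at most the periods governed by $b_1,\dots,b_{k-1}$, so $|o_k|\le1/2$ by Lemma 3.1(c). If the sum is empty then $o_k=0$. Otherwise $f(t_k)>T$, and all the ramp periods of stage $k$ lie in the truncated problem. In either case entering appears better by exactly $\varepsilon$, and the procedure enters.

The costs governed by $b_k$ have not been offset. Hence

$$\Delta_k\ge w\beta^T/2-\varepsilon\ge H\beta^T/8 .$$

By Lemmas 1.1 and 3.1(a) and by (2), the error is at least

$$\frac{m}{2T}\cdot\frac{H\beta^T}{16}\ge\frac3{128}\beta^T.\qquad∎$$

### 3.3 Arbitrary Procedures

A general procedure could learn to anticipate the costs used in Theorem 3.2. To prevent this we make them random. Each near tie must then be prepared for one particular history of the random costs.

**Theorem 3.3** *If $n\ge4$ and $\tau\ge4$, every $T$ period procedure has error at least*

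$$\frac1{200}\,\frac n\tau\ln\Big(1+\frac\tau n\Big)\beta^T$$

*on some $n$ state problem satisfying (D). This holds even if all transition probabilities are known in advance.*

**Proof:** Let $J=\min\{n-3,m\}$ and $q=\lfloor\log_2(1+m/J)\rfloor\ge1$, so that $J(2^q-1)\le m$. Assign $2^q-1$ stages to each of $J$ tracks. Arrange the stages of each track as a complete binary tree with $q$ levels, with parents earlier than their children. Label the two edges below each internal node $+1$ and $-1$. Assign any remaining stages to track 1, with $o_k=b_k=0$.

Generate the $b_k$ independently in each cycle as follows. Each root is *active*. At an active node, $b_k$ is a fresh fair sign, and the child with that label becomes active. At all other nodes $b_k=0$. Exactly $Jq$ nodes are active.

For an ancestor $k'$ of node $k$, let $\sigma(k',k)$ be the label of the edge leading from $k'$ toward $k$. Set

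$$o_k=-\tfrac12\beta^{T-1}\sum_{k'\text{ ancestor of }k}\rho^{k'-k}\sigma(k',k).$$

These numbers are not random, and $|o_k|\le1/2$ by Lemma 3.1(c).

If $k$ is active, the earlier active stages on its track are exactly its ancestors, and they have $b_{k'}=\sigma(k',k)$. Lemma 3.1(b) then gives

$$\Delta_k=\tfrac12w\beta^T\Big(b_k+\sum_{k'>k:\,j(k')=j(k)}\rho^{k'-k}b_{k'}\Big).$$

Condition on the earlier cycles, on $b_1,\dots,b_{k-1}$, on the resets before period $t_k$, and on the procedure's random numbers. These determine the state and decision in period $t_k$, and whether $k$ is active. If it is, then $b_k$ is a fair sign, and each later $b_{k'}$ has mean zero given $b_k$. By Jensen's inequality, $\Delta_k^+$ and $\Delta_k^-$ both have conditional mean at least $w\beta^T/4\ge H\beta^T/8$.

The resets are independent of the signs. By Lemma 3.1(a), the expected sum of the gaps in a cycle is therefore at least $JqH\beta^T/16$. The gaps are uniformly bounded, so Lemma 1.1 and Fatou's lemma show that some realization of the signs gives error at least $Jq\beta^T/(32\tau)$.

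It remains to bound $Jq$. If $J=m$, then $Jq\ge\frac34\tau\ge\frac34n\ln(1+\tau/n)$. Otherwise $J=n-3\ge n/4$ and

$$Jq\ge\frac{J\ln(1+m/J)}{2\ln2}\ge0.18\,n\ln(1+\tau/n),$$

because $J\ln(1+m/J)$ increases in both $J$ and $m$, and $m\ge\tau/4$. Finally, $0.18/32>1/200$. ∎

Lemma 1.2 and Theorems 2.3 and 3.3 together prove the bounds on $\mathcal E$ stated in the introduction. They have the following consequence.

**Corollary 3.4** *Let $n\ge4$ and $\tau\ge4$.*

*(a) If $n\le\tau^{1-\eta}$ for some $\eta>0$, then $\mathcal E$ is of order $\beta^Tn\ln\tau/\tau$, with constants depending only on $\eta$.*

*(b) If $n\ge\tau$, then $\mathcal E$ is of order $\beta^T$, with absolute constants.*

*(c) For fixed $n$ and $\beta$, the least worst case error is of order $\beta^T\ln T/T$ as $T\to\infty$, whether or not randomization is allowed.*

Thus the rolling horizon procedure is optimal up to a constant when $n\ge\tau$. The vehicle deployment example of Alden and Smith, with 21 states, $\beta=0.7106$ and $T=14$, has parameters in this range. For fixed $n$ and $\beta$, the procedure is worse than the best possible by a factor of order $T/\ln T$.

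Two gaps remain. Between ranges (a) and (b), our bounds differ by a factor that is $O(\ln\tau)$. We also do not know whether deterministic procedures need the additional factor $n+1$. The constants have not been optimized, and we make no claim that live cells can be found efficiently.

## 4 The Role of the Doeblin Coefficient

By Lemma 1.2, the rolling horizon bound holds equally under (D) and under the weaker condition (D′). We now show that the two conditions differ in what the best procedure can achieve.

**Theorem 4.1** *For each integer $p\ge1$ there is a constant $c_p>0$ with the following property. If $n=2p+3$, $\beta\le1/(2n)$ and $T\ge p+1$, then every $T$ period procedure has error at least*

$$c_p\,\beta^T\,T^{-1/(p+1)}$$

*on some $n$ state problem satisfying (D′).*

**Proof:** We build a problem whose backward recursion stores random signs and then erases selected ones.

*The problem.* Use cycles with periods $1,\dots,2T+1$, and let $\pi$ be the uniform distribution on the states. In period $2T+1$ all rows equal $\pi$ and all costs equal $1/2$. Every other period $t$ is designated a *plus* or a *minus* period. A decision in period $t$ is a pair $(j,c)$, where $j$ is a state and $|c|\le\beta^t/2$. It has

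$$\text{cost }\ \tfrac12+\beta^{-t}c\qquad\text{and row }\ \pi\pm\beta(\delta_j-\pi).$$

Here $\delta_j$ is the unit row vector, and the sign is that of the period. All entries of these rows are at least $1/(2n)$, and (D′) holds.

Define $y_{2T+1}=0$ and

$$y_t(i)=\min_{(j,c)}\{c\pm y_{t+1}(j)\},$$

the minimum being over the decisions available at $i$. Then $h_t=\beta^{-t}y_t$ satisfies the equation of Lemma 1.1 for suitable $\gamma_t$. Decision $(j,c)$ has gap $\beta^{-t}(c\pm y_{t+1}(j)-y_t(i))$.

*Operations.* Group the states into $p+1$ ordered pairs, called registers $R_0,\dots,R_p$, and one further state $z$. The *content* of register $(j,j')$ is $X=y(j)-y(j')$. By choosing the decision sets we can perform the following operations as time runs backward.

- *Hold.* A plus period preserves $X$ by retaining $y(j)$ and $y(j')$. A minus period preserves it by setting $y(j)\leftarrow-y(j')$ and $y(j')\leftarrow-y(j)$.
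- *Copy or add.* One plus period can copy a register into another, or add a constant $c$ to its content.
- *Fold by $a$.* A plus period sets $y(z)\leftarrow\min\{y(j),y(j')\}$. A minus period then sets $y(j)\leftarrow-a-y(z)$ and $y(j')\leftarrow\min\{-y(j),-y(j')\}$. The content becomes $|X|-a$.
- *Test.* A plus period $t$ offers the decisions $(j,0)$ and $(j',0)$ at $z$. Their gaps are $\beta^{-t}X^+$ and $\beta^{-t}X^-$.

Registers not being altered are held. When $z$ is not in use, it has the single decision $(z,0)$.

*The signs.* Let $G=\lfloor(T/(p+1))^{1/(p+1)}\rfloor\ge1$ and $F=G^p$. The program below performs tests in periods $t_1<\dots<t_F\le T$, at dates that depend only on $G$, $p$ and $T$. Put $a_k=\beta^{t_k+T}/2$, and draw independent fair signs $b_1,\dots,b_F$ in each cycle.

Periods $T+1,\dots,2T$ are plus periods, and period $t_k+T$ adds $a_kb_k$ to $R_0$. In $y_{T+1}$, the content of $R_0$ is therefore $X_1=\sum_ka_kb_k$. Define $X_{k+1}=|X_k|-a_k$. Since $\sum_{k'>k}a_{k'}\le a_k/2$, induction gives

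$$X_k=b_{k-1}\sum_{k'\ge k}a_{k'}b_{k'},\qquad b_0=1 .$$

Thus $X_k$ has sign $b_{k-1}b_k$, and $|X_k|\ge a_k/2$. A fold by $a_k$ is permitted in any period $t\le T$, because $a_k\le\beta^t/2$.

*The program.* We must test $X_F,X_{F-1},\dots,X_1$, in that order, in periods $T,T-1,\dots$. Define a routine $\mathcal R_q(k)$, called when $R_{p-q}$ contains $X_k$, as follows.

- If $q=0$, test $R_p$.
- If $q\ge1$, then for $v=G-1,\dots,0$, copy $R_{p-q}$ into $R_{p-q+1}$, fold the copy $vG^{q-1}$ times to obtain $X_{k+vG^{q-1}}$, and call $\mathcal R_{q-1}(k+vG^{q-1})$.

The routine leaves $R_0,\dots,R_{p-q}$ unchanged and tests $X_{k+G^q-1},\dots,X_k$ in that order. Its duration $S_q$ satisfies $S_0=1$ and

$$S_q=G+G^q(G-1)+GS_{q-1}\le G^{q+1}+GS_{q-1}.$$

Hence $S_p\le(p+1)G^{p+1}\le T$. Run $\mathcal R_p(1)$, hold in any remaining periods, and let $t_k$ be the period in which $X_k$ is tested. The data of periods $1,\dots,T$ do not depend on the signs.

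*The error.* In period $t_k$ the planner has seen only $b_1,\dots,b_{k-1}$ from the current cycle. Except in the very first period of the problem, the state is $z$ with probability at least $1/(2n)$. At $z$, either decision has gap at least $\beta^{-t_k}a_k/2=\beta^T/4$ with conditional probability $1/2$. Each test therefore contributes at least $\beta^T/(16n)$ in expectation.

There are only finitely many possible cycles, so $h_t$ and the gaps are uniformly bounded. By Lemma 1.1 and Fatou's lemma, some realization has error at least

$$\frac{F\beta^T}{16n(2T+1)}.$$

Since $F\ge2^{-p}(T/(p+1))^{p/(p+1)}$, the theorem follows. ∎

For five states and fixed $\beta\le1/10$, the least achievable error is thus of order $\beta^T\ln T/T$ under (D), but at least of order $\beta^T/\sqrt T$ under (D′). The difference comes from the minus periods. They reverse the order of the relative values at full strength $\beta$, which the monotone maps $\Phi_t$ cannot do.

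## References

1. Alden, J. M. and R. L. Smith [1987], "Rolling Horizon Procedures in Nonhomogeneous Markov Decision Processes," manuscript. Published in Operations Research, Vol. 40, 1992, pp. S183–S194.
2. Bartlett, P., V. Maiorov and R. Meir [1998], "Almost Linear VC-Dimension Bounds for Piecewise Polynomial Networks," Neural Computation, Vol. 10, pp. 2159–2173.
3. Bean, J., J. Birge and R. L. Smith [1987], "Aggregation in Dynamic Programming," Operations Research, Vol. 35, pp. 215–220.
4. Ben-David, S., E. Kushilevitz and Y. Mansour [1997], "Online Learning versus Offline Learning," Machine Learning, Vol. 29, pp. 45–63.
5. Griewank, A. [1992], "Achieving Logarithmic Growth of Temporal and Spatial Complexity in Reverse Automatic Differentiation," Optimization Methods and Software, Vol. 1, pp. 35–54.
6. Hanneke, S., S. Moran and J. Shafer [2023], "A Trichotomy for Transductive Online Learning," Advances in Neural Information Processing Systems 36.
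7. Hernández-Lerma, O. and J. B. Lasserre [1990], "Error Bounds for Rolling Horizon Policies in Discrete-Time Markov Control Processes," IEEE Transactions on Automatic Control, Vol. 35, pp. 1118–1124.
8. Littlestone, N. [1988], "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," Machine Learning, Vol. 2, pp. 285–318.
9. Maass, W. [1991], "On-Line Learning with an Oblivious Environment and the Power of Randomization," Proceedings of the Fourth Annual Workshop on Computational Learning Theory.
10. Merlis, N. [2026], "Reinforcement Learning with Multi-Step Lookahead Information Via Adaptive Batching," arXiv:2601.10418.
11. White, D. J. [1996], "Decision Roll and Horizon Roll Processes in Infinite Horizon Discounted Markov Decision Processes," Management Science, Vol. 42, pp. 37–50.
12. Yu, C., G. Shi, S.-J. Chung, Y. Yue and A. Wierman [2020], "The Power of Predictions in Online Control," arXiv:2006.07569.
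13. Zhang, Z., Y. Nakahira and G. Qu [2025], "Predictive Control and Regret Analysis of Non-Stationary MDP with Look-ahead Information," Transactions on Machine Learning Research.

## Appendix

**Proof of Lemma 1.1:** Taking expectations in the definition of $g_t$ and summing gives

$$C_N=\sum_{t\le N}Eg_t(I_t,a_t)+\sum_{t\le N}\gamma_t+h_1(I_1)-Eh_{N+1}(I_{N+1}).$$

The same identity holds for every strategy. The gaps are nonnegative, and each state has a decision with gap zero in each period. Since $h_t$ is bounded, $C_N^*=\sum_{t\le N}\gamma_t+O(1)$. Subtracting proves the claim. ∎

**Proof of Lemma 1.2:** Write $\operatorname{sp}(v)=\max_iv(i)-\min_iv(i)$, and let

$$(\Psi_tv)(i)=\min_a\{C_i^t(a)+P_i^t(a)v\}.$$

Every component of $\Psi_tv-\Psi_tv'$ lies between two numbers of the form $P_i^t(a)(v-v')$. Hence (D′) gives $\operatorname{sp}(\Psi_tv-\Psi_tv')\le\beta\operatorname{sp}(v-v')$.

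Let $U_t^r=\Psi_t\cdots\Psi_{t+r-1}0$, with $U_t^0=0$, and put $W_t=U_t^T-U_t^{T-1}$. Then $\operatorname{sp}(W_t)\le\beta^{T-1}$. By (D′) again, all the numbers $P_i^t(a)W_{t+1}$ lie in one interval $[\kappa_t,\kappa_t+\beta^T]$. For every decision,

$$C_i^t(a)\ge U_t^T(i)-P_i^t(a)U_{t+1}^T+P_i^t(a)W_{t+1},$$

with equality for the rolling horizon decision. Take expectations and sum over $t\le N$. The terms in $U^T$ telescope and are bounded by $T$. Thus every strategy costs at least $\sum_{t\le N}\kappa_t-T$, while the rolling horizon strategy costs at most $\sum_{t\le N}\kappa_t+N\beta^T+T$. ∎

**Proof of Lemma 2.1:** By the $\theta'$-optimality of $x'$ and (4),

$$\begin{aligned}d_t(x,\theta')&=V_t(x,\theta')-V_t(x',\theta')\\&=V_t(x,\theta)-V_t(x',\theta)+\beta^{s-t}(M_t(x)-M_t(x'))(\theta'-\theta).\end{aligned}$$

The difference $V_t(x,\theta)-V_t(x',\theta)$ is nonpositive, because $x$ is $\theta$-optimal. Multiply on the left by the nonnegative vector $\beta^{t-s}\omega_t$ and sum over $t$. ∎

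**Proof of Lemma 2.2:** Put $d_t^*=d_t(x,\theta^*)=V_t(x,\theta^*)-h_t$, and let $g_t$ denote the vector of gaps of the policy $x^t$. Then $d_t^*=g_t+\beta\tilde P^t(x^t)d_{t+1}^*$. Using (1), we obtain

$$g_t=d_t^*-P^t(x^t)d_{t+1}^*+\big((1-\beta)L^td_{t+1}^*\big)\mathbf 1\qquad\text{and}\qquad g_t\le d_t^* .$$

Use the inequality in the last period of stage $k$, and the identity in its other periods. The expectations telescope to give

$$\lambda_k(x,i)\le d_{t_k}^*(i)+\sum_{t=t_k+1}^{t_{k+1}-1}(1-\beta)L^{t-1}d_t^*.\tag{7}$$

The weights in (7) have total mass $1+(\ell-1)(1-\beta)\le2$, and they are bounded componentwise by the $\omega_t$.

Both $V_t(x,\theta)$ and $\Phi_t\cdots\Phi_{s-1}\theta$ are $\beta^{s-t}$-Lipschitz functions of $\theta$ in the maximum norm. Since $\theta'$ and $\theta^*$ both lie in $B_{k'}$,

$$d_t^*\le d_t(x,\theta')+2\beta^{s-t}r_{k'}\mathbf 1 .$$

For $t$ in stage $k$, (2) gives $\beta^{s-t}\le e\beta^{s-t_k}$. Substituting in (7), and adding the nonnegative terms from the other stages, we get

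$$\lambda_k(x,i)\le e\beta^{s-t_k}\Big(\sum_{t=t_1}^{s-1}\beta^{t-s}\omega_td_t(x,\theta')+4r_{k'}\Big).$$

Both $\theta$ and $\theta'$ lie in $B_k$. By Lemma 2.1, the sum is therefore at most $\|Q(x)-Q(x')\|_1r_k$. Now apply (3). ∎

**Proof of Lemma 3.1:** (a) The system is at the hub in period $t_1$. For $k\ge2$, it is at the hub in period $t_k$ exactly when one of the preceding $\ell$ transitions was a reset. This has probability $1-\rho\ge1/2$.

(b) By (1), the reset term is common to the two decisions, so we need only compare the paths without resets. Neither path offers another choice before they meet at the hub in the next cycle. Period $u$ receives weight $\beta^{u-t_k}$. The same reasoning applies to a truncated problem.

The declining path costs $1/2$ throughout. The entering path occupies the ramp in periods $t_k+1,\dots,t_k+\ell$. Since $w=\sum_{v=0}^{\ell-1}\beta^v$, this contributes $w\beta o_k$ to the difference. The path reaches its track in period $t_k+\ell+1\le m\ell+2\le T+1$, and stays there through period $2T$. All exceptional track costs fall in periods $T+1,\dots,T+m\ell$, which it therefore spends on the track. Each stage $k'$ assigned to that track contributes $\frac12w\beta^{T+t_{k'}-t_k}b_{k'}$, and $\beta^{t_{k'}-t_k}=\rho^{k'-k}$.

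(c) By (2), $\beta^{T-1}\le\rho^m$ and $\sum_{k'=1}^{k-1}\rho^{k'-k}\le2\rho^{1-k}$. The expression is therefore at most $\rho^{m+1-k}\le1/2$. ∎
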